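# A Short Convergence Proof for Adaptive Stochastic Incremental ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Ye, Xiao, Skoglund and Han give an $O(1/K)+O(1/M)$ bound on the mean squared gradient of the augmented Lagrangian along adaptive stochastic incremental ADMM (asI-ADMM), after $K$ iterations with batch size $M$. We give a short, self-contained proof of their theorem, with their constants once two misprints are corrected. The proof rests on two exact identities: an agent's primal derivative is read from its next update, and its dual derivative from its last update. It covers the full gradient, whereas the original argument estimates the derivatives of one agent. Two examples show that the lower bound appearing in the theorem cannot be replaced by the infimum of the Lyapunov function, and that the rate can fail on an unbounded domain.

## I. Introduction

### A. Background

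In decentralized learning, $N$ agents with private losses $f_i$ minimize $\sum_i f_i$ without a central server. The alternating direction method of multipliers (ADMM) gives agent $i$ a copy $\theta_i$ of a common variable $z\in\mathbb R^m$ and a multiplier $\lambda_i$. It works with the augmented Lagrangian
$$
\mathcal L_\rho(\Theta,\lambda,z)=\sum_{i=1}^N\Big[f_i(\theta_i)+\langle\lambda_i,z-\theta_i\rangle+\frac\rho2\|z-\theta_i\|^2\Big].\tag{1}
$$
Incremental variants save communication by passing $z$ around the network as a token, so that one agent moves at a time. The asI-ADMM of Lei et al. [1] is such a variant, designed for learning at the network edge. Their main result, [1, Theorem 1], bounds the time average of $\mathbb E\|\nabla\mathcal L_\rho\|^2$.

### B. Related Work

Token-based ADMM was studied for random walks in [2], for Hamiltonian cycles in [3], and with stochastic gradients in [4]. Following the change of (1) through each substep is the standard method for nonconvex ADMM [5]. For the present updates it appears in [4, Theorem 1] and [1, Appendix B], and we repeat that calculation in a few lines.

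The only proof of [1, Theorem 1] known to us is the original one. It unrolls the moving average to bound a Lyapunov function from below, and then proves a rate for successive differences. Finally it splits the primal derivative after an update into five terms, which requires a second use of smoothness and an estimate of the dual increment. This last step treats only the agent that has just moved.

The idea of looking ahead to the next update of a block comes from cyclic coordinate descent [6]; see [7] for the nonconvex stochastic setting. It is applied to token-based ADMM for least squares in [2, Lemma 6]. Completing a square to absorb a gradient error is also a standard device.

### C. Contributions

- We express the full gradient as an exact linear function of the steps and the gradient errors. One descent inequality and Cauchy–Schwarz then give the main estimate, Lemma 2. We need no unrolled moving average, no comparison of gradients at different points, and no intermediate rate for successive differences.
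- We deduce the inequality of [1, Theorem 1] for every $K\ge1$. The scalar computation in Lemma 3 serves only to match its constants and is not needed for the rate.
- We show by examples that two stronger readings of the theorem are false. The proof does not depend on these examples.

Section II presents the algorithm and its analysis, Section III gives the examples, and Section IV concludes. The longer proofs are in the appendices.

Norms are Euclidean. The domain is $\mathcal X\subseteq\mathbb R^m$, and $D_{\mathcal X}=\sup_{x,y\in\mathcal X}\|x-y\|^2$. We write $\mathcal L^k$ and $\nabla\mathcal L^k$ for the value of (1) and its gradient in all variables at the $k$-th iterate. Numbered references to [1] are to its arXiv version.

## II. Problem Formulation and ADMM Based Algorithm

### A. The asI-ADMM Updates

Fix $\bar\eta\in[0,1)$ and $\iota\in\mathbb R$, and start from $\theta_i^0=\lambda_i^0=z^0=\mu^0=0$. At iteration $k$, agent $i=i_k=(k\bmod N)+1$ computes a gradient estimate $G^k$ at $\theta_i^k$ from $M$ fresh samples. Let $\eta^k$ be the largest number in $[0,\bar\eta]$ with $\eta^k\|\mu^k-G^k\|\le|\iota|/\sqrt M$. The agent sets
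$$
\mu^{k+1}=\eta^k\mu^k+(1-\eta^k)G^k,\tag{2a}
$$
$$
\theta_i^{k+1}=\arg\min_{\theta\in\mathbb R^m}\ \langle\mu^{k+1},\theta\rangle+\frac\rho2\Big\|z^k-\theta+\frac{\lambda_i^k}\rho\Big\|^2+\frac\tau2\|\theta-\theta_i^k\|^2,\tag{2b}
$$
$$
\lambda_i^{k+1}=\lambda_i^k+\rho\gamma(z^k-\theta_i^{k+1}),\tag{2c}
$$
$$
z^{k+1}=z^k+\frac1N\Big[\theta_i^{k+1}-\theta_i^k-\frac{\lambda_i^{k+1}-\lambda_i^k}\rho\Big].\tag{2d}
$$
The other agents keep their variables.

Define the two steps and the gradient error by
$$
a_k=\theta_i^{k+1}-\theta_i^k,\qquad b_k=z^{k+1}-z^k,\qquad e_k=\mu^{k+1}-\nabla f_i(\theta_i^k),
$$
and put $a_k=b_k=0$ for $k<0$. Still with $i=i_k$, we have
$$
\nabla_{\theta_i}\mathcal L^k=-e_k-(\rho+\tau)a_k,\tag{3a}
$$
$$
\gamma(z^k-\theta_i^{k+1})=a_k-Nb_k,\tag{3b}
$$
$$
\nabla_z\mathcal L^k=0.\tag{3c}
$$
Here (3a) is the optimality condition of (2b), and (3b) combines (2c) and (2d). For (3c), the derivative $\nabla_z\mathcal L_\rho=\rho Nz-\sum_j(\rho\theta_j-\lambda_j)$ is initially zero and is preserved by (2d).

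### B. Convergence Analysis

We use the following parts of the assumptions of [1].

**Assumption 1.** There are $N\ge2$ agents, numbered along a Hamiltonian cycle.

**Assumption 2.** The sum $\sum_i f_i$ has minimum $F^*$ on $\mathcal X$. Each $f_i$ is $L$-smooth there, in the sense that
$$
f_i(x)\le f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac L2\|x-y\|^2,\qquad x,y\in\mathcal X.\tag{4}
$$

**Assumption 3** (Unbiased estimation). Conditionally on the past, $G^k$ has mean $\nabla f_{i_k}(\theta_{i_k}^k)$.

**Assumption 4** (Bounded gradient). On $\mathcal X$, the sampled and true gradients have norm at most $\delta$, and $\mathbb E\|G^k-\nabla f_{i_k}(\theta_{i_k}^k)\|^2\le\sigma^2/M$.

Fix $K\ge1$. As is implicit in [1], the iterates $\theta_i^k,z^k$ with $k\le K$ are taken to lie in $\mathcal X$ almost surely. The parameters satisfy the conditions of [1]:
$$
\rho\ge1,\qquad \tau\ge\frac{L+\rho-1}2,\qquad\gamma>4N.\tag{5}
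$$
These hypotheses hold throughout this subsection. Write $\mathcal V^k=\mathbb E\mathcal L^k$ and $\nu=(\iota^2+\sigma^2)/M$.

**Lemma 1.** *For $0\le k<K$, we have $\mathbb E\|e_k\|^2\le\nu$.*

*Proof.* Let $g=\nabla f_{i_k}(\theta_{i_k}^k)$. Let $\Pi(x)$ be the projection of $\bar\eta(\mu^k-x)$ onto the ball of radius $|\iota|/\sqrt M$ about $0$. Then $e_k=G^k-g+\Pi(G^k)$. Projections are monotone and $\Pi(g)$ is determined by the past, so
$$
\mathbb E\langle G^k-g,\Pi(G^k)\rangle\le\mathbb E\langle G^k-g,\Pi(g)\rangle=0.
$$
Expanding $\|e_k\|^2$ gives the claim. ∎

The main estimate uses the positive constants
$$
\alpha=\tau-\frac L2+\frac\rho4,\qquad \beta=N\rho\Big(\frac12-\frac N{\gamma-4}\Big),\qquad h=\frac L2+\frac{3\rho}4+\frac1\gamma,
$$
$$
C=2N\alpha+\frac{2Nh^2}\alpha+\frac{\rho^2N(2N^2+1)}{3\beta}.
$$

**Lemma 2.** *With an empty sum read as zero,*
$$
\sum_{k=0}^{K-N}\mathbb E\|\nabla\mathcal L^k\|^2\le C\Big(\mathcal V^0-\mathcal V^K+\frac{K\nu}{2\alpha}\Big).
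$$

*Proof.* See Appendix A. ∎

The constants of [1] are
$$
\varepsilon=5+5L^2+5\tau^2+15\rho^2+10\rho^2N^2,\qquad\kappa=\min(\chi,\varphi),
$$
$$
\chi=\frac{\rho-2L+2\tau+1}2-\frac{2\rho}\gamma,\qquad\varphi=\frac{N\rho}2-\frac{2\rho N^2}\gamma,
$$
$$
\mathcal V^*=F^*-\frac{2N\delta^2}\rho-\Big[\frac{2\tau^2}\rho-\frac{3\rho}8+\rho(\gamma-1)^2\Big]ND_{\mathcal X}.\tag{6}
$$
Remark 1 explains the two misprints corrected here.

**Lemma 3.** *If $\kappa>0$, then $C\le N\varepsilon/\kappa$ and $C/(2\alpha)\le\varepsilon/\kappa$.*

*Proof.* See Appendix B. ∎

**Theorem 1** ([1, Theorem 1]). *Under the hypotheses above, let $\kappa>0$. Then $\mathcal V^k\ge\mathcal V^*$ for $0\le k\le K$, and*
$$
\frac1K\sum_{k=0}^K\mathbb E\|\nabla\mathcal L_\rho(\Theta^k,\lambda^k,z^k)\|^2\le\frac{\varepsilon(\mathcal V^0-\mathcal V^*)}{K\kappa}+\frac{\varepsilon(\iota^2+\sigma^2)}{M\kappa}.\tag{7}
$$

*Proof.* See Appendix C. ∎

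**Remark 1.** Three points in the printed statement need care.

1. The condition $\kappa>0$ is tacit in [1], where an inequality is divided by $\kappa$. It does not follow from (5): for $\rho=\tau=1$ and $L=2$, we get $\chi=-2/\gamma$.
2. Two formulas for $\varphi$ appear in [1]. We use the one derived in its Appendix B, which agrees with [4, Theorem 1] and is positive exactly when $\gamma>4N$. The statement of its Lemma 3 has $N\rho^2$ in place of $\rho N^2$.
3. The proof in [1] takes $\mathcal V^*$ from its Lemma 2. Formula (6) is that bound made uniform in $k\ge1$, with the term $\rho(\gamma-1)^2$ given the sign it has in the derivation. With the printed sign, (7) is false. For $f_i(x)=x^2/2$ on $[-1,1]$ with exact gradients and $\nu=0$, all iterates vanish, while the right side is negative for large $\gamma$.

**Remark 2.** If a bounded $\mathcal X$ contains all the iterates, (7) gives the rate $O(1/K)+O(1/M)$. Any finite lower bound $\underline{\mathcal V}$ on the whole sequence $\mathcal V^k$ gives this rate too, even when $\mathcal X$ is unbounded. Indeed, Lemmas 2 and 3 with $K+N$ in place of $K$ yield
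$$
\sum_{k=0}^K\mathbb E\|\nabla\mathcal L^k\|^2\le\frac\varepsilon\kappa\Big[N(\mathcal V^0-\underline{\mathcal V})+(K+N)\nu\Big].\tag{8}
$$

## III. Examples

Both examples are scalar, with exact gradients and $\bar\eta=\iota=\sigma=0$.

### A. The Choice of Lower Bound

For large $N$, the number $\mathcal V^*$ in (7) cannot be replaced by $\inf_k\mathcal V^k$. In fact, the factor $N$ in the first term of (8) has the right order.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For each $N\ge2$, some instance with $\mathcal X=[0,3]$ satisfies the hypotheses of Theorem 1 for all $K$ and has*
$$
\sum_{k=0}^{N-1}\|\nabla\mathcal L^k\|^2\ge cN\,\frac\varepsilon\kappa\Big(\mathcal V^0-\inf_k\mathcal V^k\Big)>0.
$$

*Proof.* See Appendix D. ∎

### B. Unbounded Domains

When $D_{\mathcal X}=\infty$, inequality (7) is vacuous. Conditions (5) alone do not give convergence.

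**Proposition 2.** *Let $\mathcal X=\mathbb R$ and $f_i(x)=\sqrt{1+x^2}+c_ix$, where $c_1=\frac12$, $c_2=-\frac12$, and the other $c_i$ vanish. For all parameters satisfying (5) with $L=1$, we have $\liminf_k\|\nabla\mathcal L^k\|>0$.*

*Proof.* Since $a_0\ne0$, the descent inequality (9) of Appendix A gives $\mathcal L^k\le\mathcal L^1<\mathcal L^0=N$ for $k\ge1$. Suppose that $\nabla\mathcal L^k\to0$ along a subsequence. Along it, $z-\theta_i\to0$, $\lambda_i-f_i'(\theta_i)\to0$ and $\sum_i\lambda_i\to0$. Hence $\sum_if_i'(z)=Nz/\sqrt{1+z^2}\to0$. Thus $z$ and all $\theta_i$ tend to $0$ while the $\lambda_i$ stay bounded. This gives $\mathcal L^k\to N$, a contradiction. ∎

## IV. Conclusions

Between two visits to an agent, its derivatives change only through the token. The full gradient is therefore a linear function of the quantities that the descent inequality controls, and the bound of [1] follows. The resulting rate requires the Lyapunov function to stay bounded below. A bounded domain containing the iterates ensures this, but the parameter conditions alone do not.

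## Appendix A: Proof of Lemma 2

**Descent.** Let $0\le t<K$ and $i=i_t$.

- By (4), update (2b) changes $\mathcal L_\rho$ by at most $\langle\nabla_{\theta_i}\mathcal L^t,a_t\rangle+\frac{L+\rho}2\|a_t\|^2$.
- By (3b), update (2c) changes it by $\frac\rho\gamma\|a_t-Nb_t\|^2$. By Cauchy–Schwarz, this is at most $\frac\rho4\|a_t\|^2+\frac{\rho N^2}{\gamma-4}\|b_t\|^2$.
- By (3c), update (2d) minimizes a quadratic in $z$ with Hessian $N\rho I$. It changes $\mathcal L_\rho$ by $-\frac{N\rho}2\|b_t\|^2$.

Adding these and using (3a), we obtain
$$
\langle e_t,a_t\rangle+\alpha\|a_t\|^2+\beta\|b_t\|^2\le\mathcal L^t-\mathcal L^{t+1}.\tag{9}
$$
For a random sequence $x$, write $[x]=\big(\sum_{t=0}^{K-1}\mathbb E\|x_t\|^2\big)^{1/2}$. Sum (9), take expectations, and add $[e]^2/(2\alpha)$ to both sides. Lemma 1 gives
$$
R:=\frac{[e+\alpha a]^2}{2\alpha}+\frac\alpha2[a]^2+\beta[b]^2\le\mathcal V^0-\mathcal V^K+\frac{K\nu}{2\alpha}.\tag{10}
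$$

**Two identities.** Let $0\le k\le K-N$ and $0\le j<N$. At time $k$, agent $i=i_{k+j}$ has its next update at $t=k+j<K$ and had its last update at $s=t-N$. Its variables do not change in between. So (3a) at time $t$ and (3b) at time $s$ give
$$
\nabla_{\theta_i}\mathcal L^k=-(e_t+\alpha a_t)-\Big(h-\frac1\gamma\Big)a_t+\rho\sum_{l=k}^{t-1}b_l,\tag{11}
$$
$$
\nabla_{\lambda_i}\mathcal L^k=z^k-\theta_i^k=\frac{a_s}\gamma+\Big(1-\frac N\gamma\Big)b_s+\sum_{l=s+1}^{k-1}b_l.\tag{12}
$$
In (11) we used $\rho+\tau=\alpha+h-1/\gamma$. If $s<0$, the agent has not yet moved, and both sides of (12) equal $z^k$.

**Summation.** Fix $j$, and let $k$ run from $0$ to $K-N$, with $i=i_{k+j}$. Identity (11) contains $j$ token steps and (12) contains $N-j$. The triangle inequality followed by Cauchy–Schwarz yields
$$
\sum_k\mathbb E\|\nabla_{\theta_i}\mathcal L^k\|^2\le\Big([e+\alpha a]+\big(h-\tfrac1\gamma\big)[a]+\rho j[b]\Big)^2\le\Big(2\alpha+\frac{2(h-1/\gamma)^2}\alpha+\frac{\rho^2j^2}\beta\Big)R,
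$$
$$
\sum_k\mathbb E\|\nabla_{\lambda_i}\mathcal L^k\|^2\le\Big(\tfrac1\gamma[a]+(N-j)[b]\Big)^2\le\Big(\frac2{\alpha\gamma^2}+\frac{(N-j)^2}\beta\Big)R.
$$
Sum over $j$. By (3c), the left sides add up to $\sum_k\mathbb E\|\nabla\mathcal L^k\|^2$. The right sides add up to at most $CR$, because $\rho\ge1$, $(h-1/\gamma)^2+\gamma^{-2}\le h^2$, and
$$
\sum_{j=0}^{N-1}\big(j^2+(N-j)^2\big)=\frac{N(2N^2+1)}3.
$$
Now apply (10). ∎

## Appendix B: Proof of Lemma 3

The definitions, (5) and $\gamma>8$ give
$$
\rho\le4\alpha,\qquad\kappa\le\varphi\le\beta\le\frac{N\rho}2,\qquad\kappa\le\chi\le\alpha+\frac{3\rho}2-h\le4\alpha.\tag{13}
$$
Since $\alpha\le\tau+\rho/4$ and $h\le L/2+\rho$, the first claim follows from
$$
\frac{\kappa C}N\le N\rho\alpha+8h^2+\rho^2N^2\le\tau^2+4L^2+6\rho^2N^2\le\varepsilon.
$$

For the second claim, put $T=\kappa(1+h^2/\alpha^2)$, so that
$$
\frac{\kappa C}{2\alpha}=NT+\frac{\rho^2N(2N^2+1)}6\cdot\frac\kappa{\alpha\beta}.
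$$
We have $\kappa/(\alpha\beta)\le20/(N\rho)$. For $N\le5$, this follows from $\kappa\le\beta$ and $\alpha\ge\rho/4$. For $N\ge6$, it follows from $\kappa\le4\alpha$ and $\beta\ge N\rho/5$.

To bound $T$, let $y=\kappa/\rho$. If $y\ge3/2$, then (13) gives $h\le\alpha$, so $T\le N\rho$. Otherwise (13) gives $h/\alpha\le7-4y$, so
$$
T\le\rho\big(y+y(7-4y)^2\big)\le\rho\Big(\frac32+\frac{343}{27}\Big)<14.3\rho.
$$
As $N^2+5\ge2\sqrt5N$, both cases give $NT\le\frac{10}3\rho(N^2+5)$. Using $\rho\ge1$, we conclude that
$$
\frac{\kappa C}{2\alpha}\le\frac{10}3\rho(N^2+5)+\frac{10}3\rho(2N^2+1)=\rho(10N^2+20)\le\varepsilon.\qquad∎
$$

## Appendix C: Proof of Theorem 1

We may assume that $d=\sqrt{D_{\mathcal X}}$ is finite. By (2a) and induction, $\|\mu^k\|\le\delta$. For $i=i_t$, equations (2b), (2c) and (3b) give
$$
\lambda_i^{t+1}=\mu^{t+1}+\tau a_t+\rho(1-1/\gamma)(a_t-Nb_t).
$$
Hence every multiplier up to time $K$ has norm at most $\Lambda:=\delta+\tau d+(N+1)\rho d$.

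For $k\le K$, it follows that $\|\nabla_{\theta_i}\mathcal L^k\|\le2\Lambda$ and $\|\nabla_{\lambda_i}\mathcal L^k\|\le\Lambda$. Also $f_i(0)-f_i(\theta_i^k)\le\Lambda d$, by (4) and $L/2\le\tau$. Therefore
$$
\|\nabla\mathcal L^k\|^2\le5N\Lambda^2,\qquad\mathcal V^0-\mathcal V^k\le2N\Lambda d.\tag{14}
$$

Apply Lemma 2, and use (14) for $\mathcal V^0-\mathcal V^K$ and for the at most $N$ terms that the lemma omits. By Lemma 3 and $\varepsilon/\kappa\ge20\rho N$,
$$
\sum_{k=0}^K\mathbb E\|\nabla\mathcal L^k\|^2\le\frac\varepsilon\kappa\Big[N\Big(2N\Lambda d+\frac{\Lambda^2}{4\rho}\Big)+K\nu\Big].
$$
Finally,
$$
2N\Lambda d+\frac{\Lambda^2}{4\rho}\le\frac{\Lambda^2}{2\rho}+4\rho N^2d^2\le\frac{2\delta^2}\rho+\Big(\frac{2\tau^2}\rho+8\rho N^2\Big)d^2\le\frac{\mathcal V^0-\mathcal V^*}N.
$$
The middle step uses $\Lambda^2\le3\big(\delta^2+\tau^2d^2+\frac94\rho^2N^2d^2\big)$. The last uses $\mathcal V^0\ge F^*$ and $(\gamma-1)^2-\frac38\ge8N^2$. This proves (7). Together with (14), it also proves $\mathcal V^k\ge\mathcal V^*$. ∎

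## Appendix D: Proof of Proposition 1

Take $\rho=1$, $\gamma=5N$, $\tau=400N-1$ and $L=380N$. Then (5) holds, $\kappa=N/10$, and $\varepsilon/\kappa=O(N)$. We prescribe the token and recover the local iterates from it, as the eavesdropper does in [3, Section III]. We then choose losses that produce these iterates.

**The trajectory.** Let $q=0.9$, $r_0=1$, $r_1=\dots=r_{N-1}=\frac12$ and $r_N=q$. Prescribe
$$
z^{nN+j}=1-r_jq^n,\qquad n\ge0,\quad0\le j<N.
$$
Fix agent $i=j+1$, and let $x_n$ be its position at time $k=nN+j$. With the multipliers defined by (2c), update (2d) is equivalent to
$$
x_{n+1}=px_n+(1-p)(1-wq^n),\qquad x_0=0,
$$
where $p=1/(1+\gamma)\le1/11$ and $w=(4r_j+r_{j+1})/5\in[0.5,0.9]$.

The steps $u_n=x_{n+1}-x_n$ satisfy $u_0=(1-p)(1-w)\in[\frac1{11},\frac12]$ and
$$
u_{n+1}=pu_n+v_n,\qquad v_n=(1-p)wq^n/10.
$$
We have $v_0/u_0\in[0.1,0.9]$ and $v_{n+1}/u_{n+1}=q/(1+pu_n/v_n)$. By induction, $v_n/u_n\in[0.1,0.9]$ for all $n$. Consequently
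$$
x_n\uparrow1,\qquad u_n\ge q^n/20,\qquad|u_{n+1}-u_n|\le0.9u_n.
$$

**The losses.** By (3a), the algorithm follows this trajectory provided that $f_i'(x_n)$ equals
$$
g_n:=\lambda_i^k-x_n+z^k-400Nu_n.
$$
The update at time $k$ changes $\lambda_i-\theta_i$ by $-Nb_k$. Thus
$$
|g_{n+1}-g_n|\le N|b_k|+|z^{k+N}-z^k|+360Nu_n\le Nq^n+360Nu_n\le Lu_n.
$$
Linear interpolation therefore defines an $L$-Lipschitz function $f_i'$ on $[0,1]$. It satisfies $f_i'(0)=z^j-400Nu_0\in[-200N,-36N]$.

Extend $f_i'$ continuously, with slope $L$ on $[1,3]$ and slope $0$ outside $[0,3]$. Then $f_i'(0)<0<f_i'(3)$ and $|f_i'|\le3L$. So $f_i$ is coercive, and the assumptions hold with $\mathcal X=[0,3]$ and $\delta=3L$.

**The comparison.** Here $\Lambda=O(N)$, so (14) gives
$$
\frac\varepsilon\kappa\Big(\mathcal V^0-\inf_k\mathcal V^k\Big)=O(N^3).
$$
This quantity is positive by (9). At time $k<N$, there are $N-k$ agents that have not moved, and each has $\nabla_{\theta_i}\mathcal L^k=f_i'(0)-z^k\le-36N$. Hence
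$$
\sum_{k=0}^{N-1}\|\nabla\mathcal L^k\|^2\ge\frac{N(N+1)}2(36N)^2\ge648N^4.\qquad∎
$$

## References

[1] W. Lei, Y. Ye, M. Xiao, M. Skoglund, and Z. Han, "Adaptive stochastic ADMM for decentralized reinforcement learning in edge industrial IoT," arXiv:2107.00481, 2021.

[2] X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, "Walkman: A communication-efficient random-walk algorithm for decentralized optimization," arXiv:1804.06568, 2018.

[3] Y. Ye, H. Chen, M. Xiao, M. Skoglund, and H. V. Poor, "Privacy-preserving incremental ADMM for decentralized consensus optimization," arXiv:2003.10615, 2020.

[4] H. Chen, Y. Ye, M. Xiao, M. Skoglund, and H. V. Poor, "Coded stochastic ADMM for decentralized consensus optimization with edge computing," arXiv:2010.00914, 2020.

[5] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, no. 1, pp. 337–364, 2016.

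[6] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM J. Optim.*, vol. 23, no. 4, pp. 2037–2060, 2013.

[7] X. Cai, C. Song, S. J. Wright, and J. Diakonikolas, "Cyclic block coordinate descent with variance reduction for composite nonconvex optimization," arXiv:2212.05088, 2022.
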